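\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gap}{\operatorname{Gap}}

\title{The exact convergence rate of random dive Metropolis-Hastings on the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The random dive Metropolis-Hastings (RDMH) algorithm of Dutta multiplies or divides the current state by a random number from $(-1,1)$. We ask how its rate of convergence depends on the target, and find that over a large class it does not depend on the target at all. With the uniform multiplier, the spectral gap is exactly $1/12$ for every even density $\pi$ such that $\pi^{-1/2}$ is convex. This covers all even log-concave densities and all $t$-densities with at least one degree of freedom, at every scale. The exponent $-1/2$ cannot be improved. If such a target is skewed in any way that preserves the law of $|X|$, the gap stays between $1/24$ and $1/12$, and both values occur. We also obtain the exact gap for a large family of Beta multipliers, for the remaining $t$-densities, and for random walk Metropolis with Laplace increments on a nonparametric class of targets.
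\end{abstract}

\textbf{AMS classification number} \emph{Primary}: 60J22, 65C05. \emph{Secondary}: 26D10.

\section{Introduction}
Let $\pi$ be a probability density and $K$ a Metropolis-Hastings (MH) kernel with target $\pi$. The kernel is geometrically ergodic if
\begin{equation}\label{geo}
\|K^n(x,\cdot)-\pi\|_{TV}\le M(x)\,r^n
\end{equation}
for some $r<1$ and some $M$ that is finite $\pi$-almost everywhere. The best $r$ governs both the burn-in and the worst-case variance of ergodic averages. On a continuous state space it is rarely known.

The main exception is the independence sampler, whose spectrum and exact rate are known (Liu, 1996; Atchad\'e and Perron, 2007; Wang, 2022). For random walk MH (RWMH) there are bounds on the spectral gap, at best sharp up to constant factors (Johndrow and Smith, 2018; Andrieu et al., 2024), and a bound on the essential spectral radius (Herv\'e and Ledoux, 2016). Exact or numerical spectral computations exist for particular targets, such as the uniform and the normal (Chepelianskii et al., 2022; Patr\'on et al., 2024).

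Dutta (2010) introduced the random dive MH (RDMH) algorithm and proved \eqref{geo} for many targets, including thick-tailed ones. Dey and Bhattacharya (2013) studied multivariate versions. Neither paper gives a value for $r$. A dive has no length scale, so $r$ is unchanged when the target is rescaled. This suggests the question of this article: \emph{how does the rate depend on the shape of the target?}

For a large class of shapes the answer is that it does not. With the uniform multiplier, the best $r$ is $11/12$ whether the target is a centred normal, Laplace, uniform or Cauchy density, or any other even density with $\pi^{-1/2}$ convex. This is one of the convexity classes of Borell (1975). We know of no earlier result giving the exact rate of a random walk or random dive sampler throughout a nonparametric class of targets.

The number comes from the origin. Dutta's drift calculation near zero produces the constant
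\[
\tfrac12+\tfrac12\,\E\big(|\e|^s+|\e|^{1-s}-|\e|\big),
\]
where $\e$ is the multiplier. For uniform $\e$ and $s=1/2$ this is $11/12$. Herv\'e and Ledoux (2016) obtain an expression of the same form for finite-range RWMH. Such constants describe the chain outside compact sets and do not exclude slower modes in the bulk. For stochastically ordered chains with an atom at the lowest state, Lund and Tweedie (1996) showed that a drift constant is a valid rate, but RDMH has no such atom. Our main task is to prove that there is no slower mode.

Section \ref{sec:alg} recalls the algorithm. In Section \ref{sec:log} we pass to logarithmic coordinates and bound the gap from above. The matching lower bound is proved in Section \ref{sec:rate}. Section \ref{sec:app} treats thick-tailed targets, skewed targets and RWMH, and Section \ref{sec:further} lists some open questions.

\section{Random dive MH and its spectral gap}\label{sec:alg}
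Let $g$ be a density on $(-1,1)$. From a state $x\ne0$ with $\pi(x)>0$, one step of RDMH runs as follows.
\begin{enumerate}
\item Draw $\e\sim g$.
\item Propose $y=x\e$ or $y=x/\e$, with probability $1/2$ each.
\item Move to $y$ with probability $\min\big\{1,\ |y|\pi(y)/(|x|\pi(x))\big\}$, and otherwise stay at $x$.
\end{enumerate}
The kernel $K$ is reversible with respect to $\pi$. Its Dirichlet form and spectral gap are
\[
\mathcal E(f)=\langle f,(I-K)f\rangle_{L^2(\pi)},\qquad
\Gap(K)=\inf_f\frac{\mathcal E(f)}{\Var_\pi f}.
\]
Throughout, $X\sim\pi$, and $w(x)=\pi(x)+\pi(-x)$, $x>0$, is the density of $|X|$. We put
\begin{equation}\label{gamma}
\gamma=\gamma(g)=\tfrac12\,\E\big(1-\sqrt{|\e|}\,\big)^2 .
\end{equation}
For uniform $g$ this is $1/12$.

\section{Relation with RWMH}\label{sec:log}
Because it changes signs, RDMH is not a random walk sampler for $\log|x|$. It is a random walk sampler on two copies of the line. Similar changes of variable are used for thick tails by Johnson and Geyer (2012) and Kamatani (2016).

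Write $x=\sigma e^u$ with $\sigma=\pm1$, and define
\[
\rho_\sigma(u)=e^u\pi(\sigma e^u),\qquad
q_\sigma(z)=\tfrac12\,g(\sigma e^{-|z|})\,e^{-|z|}.
\]
Let $q=q_++q_-$, and let $\rho(u)=\rho_+(u)+\rho_-(u)=e^uw(e^u)$ be the density of $\log|X|$. Then
\begin{equation}\label{form}
\mathcal E(f)=\frac12\sum_{\sigma,\sigma'}\iint\big(f(\sigma,u)-f(\sigma',v)\big)^2
q_{\sigma\sigma'}(u-v)\min\{\rho_\sigma(u),\rho_{\sigma'}(v)\}\,du\,dv .
\end{equation}
We shall compare this with
\[
\mathcal E_0(f)=\iint_{u<v}\big(f(u)-f(v)\big)^2q(u-v)\min\{\rho(u),\rho(v)\}\,du\,dv,
\]
the Dirichlet form of RWMH with target $\rho$ and increment density $q$.

\begin{theorem}\label{upper}
Suppose $w(x)\to w_0\in(0,\infty)$ as $x\downarrow0$. Then for every $g$ we have $\Gap(K)\le\gamma$ and $\inf_f\mathcal E_0(f)/\Var_\rho f\le\gamma$.
\end{theorem}
\begin{proof}
Take $f(u)=e^{-u/2}\,\mathbb I(-2T\le u\le-T)$ and let $T\to\infty$. Then $\Var_\rho f=(w_0+o(1))T$. If $u<v$ and $f(u)\ne f(v)$, then $u\le-T$, so $\rho(u)\le(w_0+o(1))e^u$. Bounding each minimum by its term at the smaller argument, we see that both $\mathcal E(f)$ and $\mathcal E_0(f)$ are at most
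\[
(w_0+o(1))\int_0^\infty q(z)\int\big(f(u)-f(u+z)\big)^2e^u\,du\,dz .
\]
The inner integral equals $T(1+e^{-z})-2e^{-z/2}(T-z)_+$. After division by $T$ it converges boundedly to $(1-e^{-z/2})^2$, and $\int_0^\infty q(z)(1-e^{-z/2})^2dz=\gamma$.
\end{proof}

\section{Convergence rate}\label{sec:rate}
We use one assumption on the target and one on the multiplier.

\medskip\noindent
\textbf{Assumption (B1).} The function $V=w^{-1/2}:(0,\infty)\to(0,\infty]$ is nondecreasing and convex.

\medskip\noindent
\textbf{Assumption (B2).} The law of $|\e|$ is a mixture $\int\mathrm{Beta}(a,1)\,\Lambda(da)$ over $a\ge1$. The sign of $\e$ is independent of $|\e|$, and $p=P(\e<0)$ lies in $[1/6,1/2]$.

\medskip
An even $\pi$ with $\pi^{-1/2}$ convex satisfies (B1), and the uniform $g$ satisfies (B2). Under (B1) we have $V(0+)>0$, since otherwise $V(x)=O(x)$ near zero and $w$ is not integrable. So Theorem \ref{upper} applies. Under (B2),
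\begin{equation}\label{mixture}
q(z)=\int\frac a2e^{-a|z|}\Lambda(da),\qquad
\gamma=\int\frac{\Lambda(da)}{2(a+1)(2a+1)},\qquad
\frac12\E|\e|=\int\frac{a\,\Lambda(da)}{2(a+1)}\ge3\gamma .
\end{equation}

The central step is the inequality $\mathcal E_0(f)\ge\gamma\Var_\rho f$. For a single Laplace density $q$, we bound the kernel of $\mathcal E_0$ below by a product $A(u)B(v)$ that loses nothing in either tail. This reduces the problem to a Hardy-type inequality, which we prove by the classical device of adding a total derivative and completing a square. The next three lemmas check the discriminant.

For these lemmas, fix $a\ge1$ and suppose that $V$ satisfies (B1) and is finite and $C^2$ on $[0,\infty)$. With $x=e^u$, put $s(u)=xV'(x)/V(x)\ge0$. Then
\begin{equation}\label{slope}
(\log\rho)'=1-2s,\qquad s'=s(1-s)+x^2V''(x)/V(x)\ge s(1-s).
\end{equation}
Since $s(-\infty)=0$ and $\rho$ is integrable, $s$ crosses $1/2$ exactly once, at the mode $m$ of $\rho$. Let $F$ be the distribution function of $\rho$. Define the functions
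\[
\tau=\frac{\rho}{F},\qquad t=\frac{\rho}{1-F},\qquad D=\tau+t-1,
\]
\[
\alpha(u)=\int_0^\infty e^{-az}\frac{\rho((u-z)\wedge m)}{\rho(u\wedge m)}\,dz,\qquad
\beta(u)=\int_0^\infty e^{-az}\frac{\rho((u+z)\vee m)}{\rho(u\vee m)}\,dz .
\]
Unimodality and $(\log\rho)'\le1$ give
\begin{equation}\label{easy}
\frac1{a+1}\le\alpha\le\frac1a,\qquad \beta\le\frac1a,\qquad\beta\le\frac1t .
\end{equation}
For the last bound, note that the ratio defining $\beta$ is at most $\rho(u+z)/\rho(u)$.

For fixed $u$ let $W(y)=V(xy)/V(x)$. By convexity $W(y)\ge1+s(y-1)$, and $W\le1$ on $(0,1)$. Since $1/\tau=\int_0^1W^{-2}$ and $1/t=\int_1^\infty W^{-2}$, it follows that
\begin{equation}\label{hazard}
t\ge s,\qquad 1-s\le\tau\le1,\qquad D\ge0 .
\end{equation}

\begin{lemma}\label{moment}
Let $W$ be positive and convex on $[1,\infty)$, with $W(1)=1$ and $\int_1^\infty W^{-2}=1/t$. Then
\[
\int_1^\infty y^{-a}W(y)^{-2}\,dy\ge\frac{a+2}{(a+1)(a+2t)} .
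\]
\end{lemma}
\begin{proof}
Let $L(y)=1+t(y-1)$, so that $\int_1^\infty L^{-2}=1/t$. The function $W-L$ is convex and vanishes at $1$. Hence $W^{-2}-L^{-2}$, which has integral zero, is first nonnegative and then nonpositive. As $y^{-a}$ decreases, the integral in the lemma is at least
\[
\int_1^\infty\frac{y^{-a}}{L(y)^2}\,dy=\int_1^\infty ay^{-a-1}\frac{y-1}{L(y)}\,dy
=\int_0^1\frac{az^{a-1}(1-z)}{z+t(1-z)}\,dz .
\]
This is $(a+1)^{-1}\E[(\xi+t(1-\xi))^{-1}]$ with $\xi\sim\mathrm{Beta}(a,2)$. Apply Jensen's inequality, using $\E\xi=a/(a+2)$.
\end{proof}

\begin{lemma}\label{bounds}
Let $c=2(a+1)/(a+2)\in[4/3,2)$.
\begin{itemize}
\item[(a)] If $u\ge m$, then $1/\beta\le(a+1)(a+2t)/(a+2)=a+ct-(c-1)$.
\item[(b)] If $u\le m$, then $1/\beta\le a+cD+(2-c)(1-\tau)$.
\item[(c)] If $u\ge m$ and $t(u)\le1$, then $1/\alpha\le a+cD+(2-c)(1-t)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $u\ge m$ we have $\beta=\int_1^\infty y^{-a}W^{-2}dy$, so (a) is Lemma \ref{moment}.

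For (b), put $Y=1/\beta-a\ge0$ and
\[
Z=ct-2(c-1)s=c(t-s)+(2-c)s\ \ge\ c(t-s)\ \ge\ 0 .
\]
On $(-\infty,m)$ we have $\beta'=a\beta-1$, that is, $Y'=Y(a+Y)$. From $t'=t(1-2s+t)$ and \eqref{slope},
\[
Z'\le Z+c(t-s)^2-(2-c)s^2\le Z+Z^2\le Z(a+Z).
\]
Thus $e^{-au}Y/(a+Y)$ is constant on $(-\infty,m]$, while $e^{-au}Z/(a+Z)$ is nonincreasing. Since $s(m)=1/2$, part (a) gives $Y(m)\le Z(m)$. Therefore $Y(u)\le Z(u)$, and (b) follows from $s\ge1-\tau$.

For (c), replace $\rho(u)$ by $\rho(-u)$. This replaces $V$ by the convex function $xV(1/x)$ and $s$ by $1-s$. It exchanges $\alpha$ with $\beta$ and $\tau$ with $t$. The proof of (b) used monotonicity of $V$ only through $s\ge0$ between $u$ and $m$, so we need only check that $s\le1$ on $[m,u]$. By \eqref{slope}, once $s$ exceeds $1$ it stays above $1$, whereas $s(u)\le t(u)\le1$.
\end{proof}

\begin{lemma}\label{disc}
Put
\[
\kappa=\frac a{2a+1},\qquad R=a(a+1)(2a+1)(\alpha+\beta),\qquad H=\kappa+\frac{1/\beta-t}{\tau+t}.
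\]
Then $H^2\le\kappa(1-\kappa)(R-1)$ everywhere.
\end{lemma}
\begin{proof}
Write $R-1=4a(a+1)\Theta$, so that
\begin{equation}\label{Theta}
1-\Theta=\frac{2a+1}4\Big(\frac1a+\frac1{a+1}-\alpha-\beta\Big),\qquad
\kappa(1-\kappa)(R-1)=\Big(\frac{2a(a+1)}{2a+1}\Big)^2\Theta .
\end{equation}
Let $N=1-\tau$ for $u\le m$ and $N=\tau$ for $u>m$. Put
\[
\omega=\frac3{a+2}\le1,\qquad \Delta=(2-\omega)D+\frac{\omega N}2\ge D .
\]
Parts (a) and (b) of Lemma \ref{bounds} both read $1/\beta-t\le a+a(D-N)/(a+2)$. Also $H\ge0$ by \eqref{easy}. Using $(2a+1)/(a+1)\ge3/2$, we get
\begin{align*}
0\le\frac{2a+1}{2a(a+1)}\,H
&\le\frac1{1+D}\Big(1+\frac{3D}{2(a+2)}-\frac{(2a+1)N}{2(a+1)(a+2)}\Big)\\
&\le1-\frac{\Delta}{2(1+D)}\ \le\ \frac{2+\Delta}{2+2\Delta}.
\end{align*}
Now $4(1+\Delta)^2(3+\Delta)-(2+\Delta)^2(3+4\Delta)=\Delta^2$, so the square of the last fraction is at most $(3+\Delta)/(3+4\Delta)$. It therefore suffices to prove
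\begin{equation}\label{goal}
1-\Theta\le\frac{3\Delta}{3+4\Delta}.
\end{equation}

\underline{\emph{Case I}:} $u\le m$. Let $Y=1/\beta-a\ge0$. Since $c/a\le4/3$ and $2-c=2\omega/3$, Lemma \ref{bounds}(b) gives
\[
Y/a\le\tfrac43\big(D+\omega N/2\big)\le\tfrac43\Delta .
\]
As $\alpha\ge1/(a+1)$, \eqref{Theta} yields
\[
1-\Theta\le\frac{2a+1}{4a}\cdot\frac{Y}{a+Y}\le\frac34\cdot\frac{4\Delta}{3+4\Delta},
\]
which is \eqref{goal}.

\underline{\emph{Case II}:} $u>m$ and $t\le1$. Lemma \ref{bounds}(a) gives $\beta\ge1/(a+1)$. Since $1-t\le\tau=N$, part (c) gives $1/\alpha-a\le cD+(2-c)N$. So the argument of Case I applies with $\alpha$ and $\beta$ exchanged.

\underline{\emph{Case III}:} $u>m$ and $t>1$. Here $D\ge\tau=N$, so
\[
\Delta=2D-\omega(D-N/2)\ge D+N/2,\qquad 3+4\Delta\ge4t-1+6\tau .
\]
Put $b=\max\{e^{m-u},\,1-1/t\}$ and $j=2(t-1)/(2t+1)$, and note that $j\le b$. On $(m,\infty)$ we have $\alpha'=1-a\alpha$. Together with \eqref{easy} and Lemma \ref{bounds}(a), this gives
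\[
1-a\alpha(u)=e^{a(m-u)}\big(1-a\alpha(m)\big)\le\frac b{a+1},\qquad
\frac1{a+1}-\beta\le\frac j{a+1}.
\]
Hence
\[
1-\Theta\le\frac{2a+1}{4a}\cdot\frac{b+aj}{a+1}\le\frac34\cdot\frac{b+j}2 .
\]
So \eqref{goal} holds if $(b+j)/2\le1-3/(4t-1+6\tau)$. With $v=1-b$, this condition is
\begin{equation}\label{goal3}
v(4t-1+6\tau)(2t+1)+18\tau\ge9 .
\end{equation}

Let $\ell=1-tv\in[0,1)$ and $k=(t-1)(1-\ell)$. Since $(4t-1)(2t+1)\ge t(8t+1)$, the left side of \eqref{goal3} is at least
\[
9(1-\ell)+8k+\tau(30-12\ell)\ \ge\ 9(1-\ell)+8k+9\tau(3-\ell).
\]
It remains to show that $\tau(3-\ell)\ge\ell-2k/3$. This is clear if $\ell=0$.

If $\ell>0$, then $b=e^{m-u}$, and $W(y)\ge1-t(1-y)\ge\ell$ on $[b,1]$ because $s\le t$. Moreover $F(m)\le2\rho(m)$ by \eqref{hazard}, and $\rho(m)/\rho(u)=b/W(b)^2$. Therefore
\[
\frac1\tau=\frac{F(m)}{\rho(u)}+\int_b^1W^{-2}\le\frac{2b}{\ell^2}+\frac v\ell=\frac{2-v(2-\ell)}{\ell^2}.
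\]
Since $v=1-\ell-(t-1)v\ge1-\ell-k$, the numerator is at most
\[
\ell(3-\ell)+k(2-\ell)\le(3-\ell)(\ell+2k/3).
\]
Thus $\tau(3-\ell)\ge\ell^2/(\ell+2k/3)\ge\ell-2k/3$, as required.
\end{proof}

We now drop the smoothness assumption.

\begin{theorem}\label{rw}
Under (B1) and (B2), $\mathcal E_0(f)\ge\gamma\Var_\rho f$ for all $f\in L^2(\rho)$.
\end{theorem}
\begin{proof}
By \eqref{mixture} both sides are linear in $\Lambda$, so we may take $q(z)=(a/2)e^{-a|z|}$. Both sides are continuous on $L^2(\rho)$, so we may take $f$ bounded and continuous.

We may also take $V$ finite and smooth. To see this, extend $V$ by the constant $V(0+)$ to $(-\infty,0]$, form the Lipschitz envelopes $\inf_y\{V(y)+n|x-y|\}$, and mollify them. This gives smooth, convex, nondecreasing functions $V_n\to V$ almost everywhere, with $V_n(x)\ge\delta(1+x)$ on $[0,\infty)$ for a fixed $\delta>0$. The corresponding normalized densities $\rho_n$ converge to $\rho$ in $L^1$, and for bounded $f$ both sides pass to the limit.

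Put $A(u)=e^{au}\rho(u\wedge m)$ and $B(u)=e^{-au}\rho(u\vee m)/\rho(m)$. Then
\[
AB=\rho,\qquad\int_{-\infty}^uA=A(u)\alpha(u),\qquad\int_u^\infty B=B(u)\beta(u).
\]
By unimodality, $A(u)B(v)\le e^{-a(v-u)}\min\{\rho(u),\rho(v)\}$ for $u<v$. Define
\[
\varphi(u)=\frac{\int_u^\infty fB}{\int_u^\infty B},\qquad S=f-\varphi .
\]
The function $\varphi$ is bounded and $C^1$, with $\varphi'=-S/\beta$. The function $u\mapsto\int_u^\infty(f(v)-\varphi(u))^2B(v)\,dv$ has derivative $-BS^2$ and vanishes at $+\infty$. Hence
\[
\int_u^\infty\big(f(u)-f(v)\big)^2B(v)\,dv=B(u)\beta(u)S(u)^2+\int_u^\infty BS^2 .
\]
Multiplying by $A(u)$ and integrating gives
\begin{equation}\label{energy}
\mathcal E_0(f)\ge\frac a2\int(\alpha+\beta)S^2\rho=\gamma\int RS^2\rho .
\end{equation}

Choose $u_0$ with $F(u_0)=\kappa$, and subtract a constant from $f$ so that $\varphi(u_0)=0$. Set
\[
\psi=\frac{\varphi}{\kappa-F},\qquad G=\frac{F(1-F)}{\kappa-F}\,\varphi^2 .
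\]
Then $\psi$ is bounded near $u_0$. With $G(u_0)=0$, the function $G$ is locally Lipschitz, and it tends to zero at $\pm\infty$. We have
\[
\frac{d}{dF}\,\frac{F(1-F)}{\kappa-F}=1+\frac{\kappa(1-\kappa)}{(\kappa-F)^2},\qquad
F=\frac t{\tau+t},\qquad \frac{F(1-F)}\rho=\frac1{\tau+t}.
\]
Substituting $f=\varphi+S$ and $\varphi'=-S/\beta$, we obtain, for $u\ne u_0$,
\[
RS^2-f^2+G'/\rho=(R-1)S^2-2HS\psi+\kappa(1-\kappa)\psi^2 .
\]
The right side is nonnegative by Lemma \ref{disc}. Integrate against $\rho$ over $[-T,T]$ and let $T\to\infty$. This gives $\int RS^2\rho\ge\int f^2\rho\ge\Var_\rho f$, and \eqref{energy} finishes the proof.
\end{proof}

Restoring the signs gives the main result.

\begin{theorem}\label{main}
Assume (B1) and (B2). Then $K$ is a positive operator on $L^2(\pi)$ and $p\gamma\le\Gap(K)\le\gamma$. If $\pi$ is even, then
\[
\Gap(K)=\tfrac12\,\E\big(1-\sqrt{|\e|}\,\big)^2 .
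\]
In particular, for uniform $g$ the gap is $1/12$ for every even $\pi$ with $\pi^{-1/2}$ convex.
\end{theorem}
\begin{proof}
Positivity follows by a standard argument (cf.\ Baxendale, 2005; Rudolf and Ullrich, 2013). Rejections contribute a nonnegative amount to $\langle f,Kf\rangle$. With $f_h(\sigma,u)=f(\sigma,u)\,\mathbb I(\rho_\sigma(u)>h)$, accepted moves contribute
\[
\int_0^\infty\sum_{\sigma,\sigma'}\iint f_h(\sigma,u)f_h(\sigma',v)\,q_{\sigma\sigma'}(u-v)\,du\,dv\,dh .
\]
This is nonnegative because $q_++q_-=q$ and $q_+-q_-=(1-2p)q$ have nonnegative Fourier transforms.

The upper bound is Theorem \ref{upper}. For the lower bounds, let $J(u)=\int q(u-v)\min\{1,\rho(v)/\rho(u)\}\,dv$. Since $\rho(u-z)\ge e^{-z}\rho(u)$ for $z>0$, \eqref{mixture} gives
\begin{equation}\label{acc}
J(u)\ge\tfrac12\E|\e|\ge3\gamma .
\end{equation}
Let $\bar f(u)$ and $\upsilon(u)$ be the conditional mean and variance of $f$ given $\log|X|=u$. Then $\Var_\pi f=\Var_\rho\bar f+\int\upsilon\rho$. In \eqref{form} we have $q_\pm\ge pq$ and
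\[
\min\{\rho_\sigma(u),\rho_{\sigma'}(v)\}\ge
\frac{\rho_\sigma(u)}{\rho(u)}\,\frac{\rho_{\sigma'}(v)}{\rho(v)}\,\min\{\rho(u),\rho(v)\}.
\]
Summing over the signs and using Theorem \ref{rw} and \eqref{acc},
\[
\mathcal E(f)\ge p\Big(\mathcal E_0(\bar f)+\int J\upsilon\rho\Big)\ge p\gamma\Var_\pi f .
\]

If $\pi$ is even, then $\rho_\pm=\rho/2$ and $f=\bar f+\sigma f_1$ with $f_1^2=\upsilon$. Now $\mathcal E(f)-\mathcal E_0(\bar f)$ is the integral of
\[
(1-p)\big(f_1(u)-f_1(v)\big)^2+p\big(f_1(u)+f_1(v)\big)^2\ \ge\ 2p\big(\upsilon(u)+\upsilon(v)\big)
\]
against $\frac12q(u-v)\min\{\rho(u),\rho(v)\}$. Since $p\ge1/6$,
\[
\mathcal E(f)\ge\mathcal E_0(\bar f)+2p\int J\upsilon\rho\ge\gamma\Var_\pi f .\qedhere
\]
\end{proof}

\begin{corr}\label{tv}
Assume (B1) and (B2), with $\pi$ even and $g$ bounded. For every $x\ne0$ with $\pi(x)>0$,
\[
\|K^n(x,\cdot)-\pi\|_{TV}\le\Big(1+\frac1{4\gamma}\sqrt{\frac{\|g\|_\infty}{2|x|\pi(x)}}\,\Big)(1-\gamma)^n .
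\]
Moreover, \eqref{geo} fails for every $r<1-\gamma$.
\end{corr}
\begin{proof}
Write $K(x,\cdot)=r_x\delta_x+k_x\pi$. By \eqref{acc}, $r_x\le1-3\gamma$. Since $q_\pm\le\|g\|_\infty/2$, we have $k_x\le L:=\|g\|_\infty/(2|x|\pi(x))$. The centred function $h=k_x-(1-r_x)$ therefore has $\|h\|_{L^2(\pi)}\le\sqrt L$. Conditioning on the first accepted move gives
\[
K^n(x,\cdot)-\pi=r_x^n(\delta_x-\pi)+\sum_{i=0}^{n-1}r_x^i\,(K^{n-1-i}h)\,\pi .
\]
By Theorem \ref{main}, the sum has total variation at most $\frac12\sqrt L\,(1-\gamma)^n/(2\gamma)$. This proves the bound.

The converse is a standard spectral argument (cf.\ Roberts and Rosenthal, 1997). Suppose \eqref{geo} holds. If $f$ is bounded, centred and supported on a set where $M$ is bounded, then $\langle f,K^nf\rangle=O(r^n)$. So the spectral measure of $f$ is carried by $[0,r]$. Such functions are dense among the centred functions of $L^2(\pi)$, and hence $1-\gamma\le r$.
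\end{proof}

\textbf{Remark:} The small-step analogue of Theorem \ref{rw} is the inequality $\Var f(|X|)\le4\,\E[X^2f'(|X|)^2]$. For nonincreasing log-concave $w$ it is contained in Klartag (2013). That inequality involves neither long jumps nor rejections, and both affect the value of $\gamma$.

\medskip
We turn to the choice of $g$. For $0<b\le1$ the power series of $(1-\e)^{b-1}$ has nonnegative coefficients. So (B2) allows $|\e|\sim\mathrm{Beta}(a,b)$ whenever $a\ge1$ and $b\le1$. This includes all four proposals in the share price analysis of Dutta (2010). For instance, $\mathrm{Beta}(2,1)$ gives $\gamma=1/30$. By \eqref{mixture}, a uniform $|\e|$ gives the largest $\gamma$ under (B2).

Some condition on $g$ is necessary. For the uniform target on $(-1,1)$ and any $g$, the acceptance probability tends to $\frac12\E|\e|$ as $|x|\to1$. Testing with the indicator of $\{1-\delta<|x|<1\}$ and using Theorem \ref{upper}, we find
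\[
\Gap(K)\le\min\big\{\gamma,\tfrac12\E|\e|\big\}\le\tfrac14\,\E\big[(1-\sqrt{|\e|}\,)^2+|\e|\big]\le\tfrac14 .
\]
If $|\e|\sim\mathrm{Beta}(a,1)$ with $a<1/2$, then $\frac12\E|\e|<\gamma$, so the formula of Theorem \ref{main} fails. The display also shows that no multiplier improves on the uniform one by more than a factor of three in the worst case over the even targets satisfying (B1).

\section{Application}\label{sec:app}
In the first two subsections $g$ is uniform on $(-1,1)$.

\subsection{Thick-tailed targets}
\paragraph{Example 1.} Dutta (2010) simulates from $\pi(x)\propto(1+x^2)^{-2}$. Here $\pi^{-1/2}\propto1+x^2$ is convex, and Corollary \ref{tv} reads
\[
\|K^n(x,\cdot)-\pi\|_{TV}\le\Big(1+\frac{3}{2\sqrt{|x|\pi(x)}}\Big)\Big(\frac{11}{12}\Big)^n .
\]
From $x=1$, the distance is below $0.01$ after $71$ steps.

The asymptotic variance of the ergodic average of a centred $h\in L^2(\pi)$ is the integral of $(1+\lambda)/(1-\lambda)$ against the spectral measure of $h$ (Kipnis and Varadhan, 1986). It is therefore at most $23\Var_\pi h$, and $23$ is the best constant. The displayed bound and the constant $23$ apply to every even target satisfying (B1).

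\paragraph{Example 2.} For the centred $t$-density with $\nu>0$ degrees of freedom and any scale,
\begin{equation}\label{student}
\Gap(K)=\frac{\lambda^2}{2(1+\lambda)(2+\lambda)},\qquad\lambda=\min\{\nu,1\}.
\end{equation}
To prove this, take $\pi\propto(1+x^2)^{-(\nu+1)/2}$. For $\nu\ge1$, the function $\pi^{-1/2}\propto(\sqrt{1+x^2})^{(\nu+1)/2}$ is convex and Theorem \ref{main} applies.

For $\nu<1$, the map $x\mapsto y=\operatorname{sign}(x)|x|^{-\nu}$ is linear in the logarithmic coordinate. It turns the chain into RDMH with $|\e|\sim\mathrm{Beta}(1/\nu,1)$ and target $\tilde\pi(y)\propto(1+|y|^{2/\nu})^{-(\nu+1)/2}$. Up to a constant, $\tilde\pi^{-1/2}$ is the $\ell_{2/\nu}$ norm of $(1,y)$ raised to the power $(\nu+1)/(2\nu)\ge1$, so it is convex. Theorem \ref{main} with $a=1/\nu$ gives \eqref{student}.

Thus thicker tails do not slow the chain until they pass those of the Cauchy density. For any $\theta>1/2$, a $t$-density with $\nu$ slightly below $1$ has $\pi^{-\theta}$ convex and gap below $1/12$. So the exponent in (B1) is sharp.

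\subsection{Skewed targets}
Assumption (B1) involves only the law of $|X|$. Let $\pi_0$ be even with $\pi_0^{-1/2}$ convex, and let $\pi(x)=2\pi_0(x)Q(x)$, where $Q\ge0$ is measurable and $Q(x)+Q(-x)=1$. Then
\[
1/24\le\Gap(K)\le1/12 .
\]
This covers the skew-normal densities for all values of the skewness parameter. The upper bound is attained at $Q=1/2$. The lower bound is attained at $Q(x)=\mathbb I(x>0)$, where $\mathcal E=\mathcal E_0/2$. The same bounds hold for $N(\mu,1)$ with $|\mu|\le1$, since $w(x)\propto e^{-x^2/2}\cosh\mu x$ is then nonincreasing and log-concave.

\subsection{Random walk MH}
Theorems \ref{upper} and \ref{rw} also give exact gaps for the ordinary random walk sampler. Let the increments have density $(a/2)e^{-a|z|}$ with $a\ge1$. Let the target be $\rho(u)=e^uw(e^u)$, or its reflection, with $w$ as in (B1). Then the spectral gap is exactly
\[
\frac1{2(a+1)(2a+1)} .
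\]
The choices $V(x)\propto1+x$, $\max\{1,x\}$, $\sqrt{1+x^2}$ and $e^{x/2}$ give the logistic, Laplace, hyperbolic secant and Gumbel targets. The choice $w=\mathbb I(0<x<1)$ gives the exponential target.

\section{Further works}\label{sec:further}
For $|\e|\sim\mathrm{Beta}(a,1)$, the formula of Theorem \ref{main} holds on the whole class when $a\ge1$ and fails when $a<1/2$. We have not located the threshold. We also do not know which multiplier maximizes the worst-case gap, beyond the fact that the optimal value lies in $[1/12,1/4]$. Finally, it would be useful to know which asymmetric targets still have gap exactly $1/12$.

\end{document}
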